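# Existence and Uniqueness of Tyler's M-Estimator under Arbitrary Missingness Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frahm and Jaekel extended Tyler's shape matrix estimator to incomplete data by maximizing an observed-data likelihood function, and gave a necessary condition for its existence under monotone missingness. We determine all missingness patterns for which a maximizer exists with probability one. The data are assumed to be generalized elliptically distributed with known location and independent angular parts, and the missing values to be missing completely at random (MCAR). The criterion is purely combinatorial. In particular, the estimator almost surely exists and is unique up to scale if and only if the number $m$ of complete observations exceeds the dimension $d$. In that case the normalized fixed-point iteration almost surely converges to a solution of the likelihood equation. If $m>2d$, a maximizer almost surely exists simultaneously for all centers that leave no centered observation equal to zero.

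*Key words:* Chordal graph, existence, maximum likelihood, missing data, shape matrix, Tyler's M-estimator, uniqueness.

## 1. Introduction

The existence theory of Tyler's M-estimator is well understood for complete data. Given more than $d$ observations from a continuous distribution on $\mathbb R^d$, the estimator exists, is unique up to scale, and can be computed by a fixed-point iteration (Tyler, 1987a,b; Kent and Tyler, 1988). Auderset et al. (2005) explain existence and uniqueness by geodesic convexity. These arguments use affine equivariance, which is lost when coordinates are missing.

Frahm and Jaekel (2009) define the estimator for incomplete data as an observed-data maximum-likelihood (ODML-)estimator. Their Theorem 3 gives existence and uniqueness for complete data. Their Theorem 4 shows that, under a monotone pattern, the likelihood equation is solvable only if there are $m\ge d$ complete observations. They state without proof that $m>d$ suffices for any pattern, and leave necessary and sufficient conditions to future work. Sufficiency is not immediate, since every incomplete observation contributes an unbounded factor to the likelihood and there may be arbitrarily many of them.

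Frahm et al. (2020) extend the approach to other M-estimators and to dependent data. Related estimators and algorithms are due to Little (1988), Liu and Palomar (2019), and Hippert-Ferrer et al. (2022). We are not aware of a proof of the sufficiency statement, or of a characterization of the admissible patterns.

We give this characterization in Theorem 1. For known location, a maximizer exists almost surely if and only if three conditions hold:

1. Every maximal set $S$ of jointly observed variables is observed at least $|S|$ times.
2. If $S$ is observed exactly $|S|$ times, no two of its variables are connected through the remaining observations.
3. The pattern is decomposable.

The maximizer almost surely exists and is unique up to scale precisely when $m>d$. Thus the complete-data theorem extends to every pattern, and its hypothesis is also necessary. Chordal graphs enter through matrix completion, as they do for Gaussian graphical models (Buhl, 1993; Uhler, 2012). There the graph restricts the parameter, whereas here it describes the missingness.

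Section 2 fixes the model and the notation. Section 3.1 prepares two lemmas on complete observations, Section 3.2 proves the characterization, and Section 3.3 allows for an estimated location vector. Section 4 treats the fixed-point algorithm, and Section 5 concludes.

## 2. Generalized Elliptical Distributions and Incomplete Data

Let $X_t=\Lambda\mathcal R_tU_t$ for $t=1,\dots,n$, where $\Lambda\Lambda^{\mathsf T}$ is a positive-definite $d\times d$ matrix and $d\ge2$. The $U_t$ are independent and uniformly distributed on the unit sphere. The generating variates $\mathcal R_t$ are almost surely nonzero and otherwise arbitrary. We observe the sub-vector $x_t$ of $X_t$ indexed by the *observed set* $O_t\subseteq\{1,\dots,d\}$. The missing values are MCAR, and we condition on the *pattern* $(O_1,\dots,O_n)$. Univariate observations do not affect the likelihood below, so we assume $d_t:=|O_t|\ge2$.

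Let $\mathcal P^r$ be the set of symmetric positive-definite $r\times r$ matrices, and let $\kappa$ denote the condition number. We write $\Sigma_O$ for a principal sub-matrix and $\Sigma_t:=\Sigma_{O_t}$. For $\Sigma\in\mathcal P^r$,

$$\psi(x;\Sigma):=(\det\Sigma)^{-1/2}\left(\frac{x^{\mathsf T}\Sigma^{-1}x}{x^{\mathsf T}x}\right)^{-r/2}$$

is the angular central Gaussian density with respect to the uniform probability measure on the sphere (Tyler, 1987b). An *ODML-estimate* is a maximizer over $\mathcal P^d$ of

$$\mathcal L(\Sigma):=\prod_{t=1}^n\psi(x_t;\Sigma_t).$$

With $q_t:=x_t^{\mathsf T}\Sigma_t^{-1}x_t$, it satisfies the ODML-equation

$$\sum_{t=1}^n[G_t]=0,\qquad G_t:=\frac{d_t}{q_t}\,\Sigma_t^{-1}x_tx_t^{\mathsf T}\Sigma_t^{-1}-\Sigma_t^{-1},\tag{1}$$

where $[\cdot]$ pads a matrix with zeros to size $d\times d$. The lines spanned by the $x_t$ are independent and have positive densities. For properties of $\mathcal L$, "almost surely" therefore means "for Lebesgue-almost all samples".

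Let $\mathcal G$ be the graph on $\{1,\dots,d\}$ in which two indices are adjacent if they belong to a common observed set. The pattern is *decomposable* if $\mathcal G$ is chordal and every clique of $\mathcal G$ is contained in an observed set.

Let $S$ be an observed set that is maximal under inclusion, and put $n_S:=\#\{t:O_t=S\}$. We call $S$ *deficient* if $n_S<|S|$, *critical* if $n_S=|S|$, and *rich* if $n_S>|S|$. A critical set $S$ is *linked* if two distinct indices of $S$ are joined by a path in the graph formed from the observations with $O_t\ne S$.

The maximization splits over the connected components of $\mathcal G$. We may thus assume that $\mathcal G$ is connected whenever only existence is at issue.

We use the completion theorem of Grone et al. (1984): a partial symmetric matrix specified on the diagonal and on the edges of a chordal graph has a positive-definite completion if its clique blocks are positive-definite. Since $\mathcal L^2$ is rational, we can also use the following standard facts (Bochnak et al., 1998; van den Dries, 1998).

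- **(S1)** Finite suprema, limits, and derivatives of semialgebraic families of functions are semialgebraic. Elements of a semialgebraic family of nonempty sets can be chosen semialgebraically.
- **(S2)** A semialgebraic set has finitely many connected components and a null boundary. If it is null, it lies in the zero set of a nonzero polynomial. A semialgebraic function is $C^1$ outside such a zero set.
- **(S3)** As $\eta\downarrow0$, a semialgebraic function of $\eta$ either vanishes eventually or is asymptotic to $c\eta^p$ with $c\ne0$.

A *curve* is a semialgebraic function of small $\eta>0$, and statements about curves refer to $\eta\downarrow0$. We write $A\asymp B$ if $cB\preceq A\preceq CB$ for some positive constants $c,C$.

## 3. Tyler's M-Estimator

### 3.1. The Complete-Data Case

We start with exactly $r\ge2$ complete observations in $\mathbb R^r$, forming the columns of an invertible matrix $X=(x_1,\dots,x_r)$. For $\Sigma\in\mathcal P^r$ and $q_k=x_k^{\mathsf T}\Sigma^{-1}x_k$, define

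$$\Delta:=\operatorname{diag}(1/q_1,\dots,1/q_r),\qquad \Gamma:=X\Delta X^{\mathsf T},\qquad R:=\Delta^{1/2}X^{\mathsf T}\Sigma^{-1}X\Delta^{1/2}.$$

Put $\delta:=\sqrt{\det R}$ and $\tau:=\max_kq_k/\min_kq_k$. Then

$$\prod_{k=1}^r\psi(x_k;\Sigma)=c(X)\,\delta^r,\qquad c(X):=\frac{\prod_k\|x_k\|^r}{|\det X|^r}.\tag{2}$$

Since $R$ is a correlation matrix, $\delta\le1$. Equality holds exactly for $\Sigma=XDX^{\mathsf T}$ with $D$ positive diagonal. Hence the maximum of (2) is attained, but not uniquely up to scale. Moreover, $\Sigma=X\Delta^{1/2}R^{-1}\Delta^{1/2}X^{\mathsf T}$, so that

$$\Sigma\asymp\Gamma\quad\text{whenever $\delta$ is bounded away from zero.}\tag{3}$$

**Lemma 1.** *Let $G:=\sum_{k=1}^rG_k$ and $N:=\Gamma^{-1}-\Sigma^{-1}$. Then*

*(a) $\Sigma G\Sigma=r(\Gamma-\Sigma)$ and $x_k^{\mathsf T}G\Sigma Gx_k\le r^2x_k^{\mathsf T}Gx_k$,*

*(b) $x_k^{\mathsf T}Nx_k=0$ and $\partial\log\delta/\partial X=NX\Delta$,*

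*(c) $(I+G\Sigma/r)N=-G/r$ and $\det(I+G\Sigma/r)=\delta^2$.*

*Proof.* We have $G=r(\Sigma^{-1}\Gamma\Sigma^{-1}-\Sigma^{-1})$, and hence $I+G\Sigma/r=\Sigma^{-1}\Gamma$. This gives (c) and the first part of (a). With $E:=R-I$,

$$X^{\mathsf T}GX=r\Delta^{-1/2}RE\,\Delta^{-1/2},\qquad X^{\mathsf T}G\Sigma GX=r^2\Delta^{-1/2}ERE\,\Delta^{-1/2}.$$

The inequality in (a) follows from $(RE)_{kk}=(E^2)_{kk}$ and $ERE\preceq rE^2$. Finally, (b) follows from $X^{\mathsf T}\Gamma^{-1}X=\Delta^{-1}$ and $\partial\log\delta/\partial X=X^{-\mathsf T}-\Sigma^{-1}X\Delta$. ∎

The next lemma controls any number of further observations. It uses little more than the fact that their likelihood integrates to one.

**Lemma 2.** *Let $F(\Sigma;z)\ge0$ be continuous and scale-invariant in $\Sigma\in\mathcal P^r$ and measurable in $z$. Suppose that $F(\Sigma';z)\le MF(\Sigma;z)$ whenever $\Sigma/2\preceq\Sigma'\preceq2\Sigma$. Suppose also that $\int F(\Sigma;z)\,\pi(dz)\le1$ for all $\Sigma$, where $\pi$ is a $\sigma$-finite measure. Then, for $\varepsilon>0$,*

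$$\int\sup_\Sigma\frac{\delta^{r-1+\varepsilon}F(\Sigma;z)}{(1+\log\tau)^r}\,\pi(dz)\le C(r,M,\varepsilon)<\infty.$$

*The bound does not depend on $X$.*

*Proof.* Write $\Sigma=X(Y^{\mathsf T}Y)^{-1}X^{\mathsf T}$, where $Y$ has columns $\rho_ku_k$ with $\rho_k>0$ and $\|u_k\|=1$. Then $q_k=\rho_k^2$ and $\delta=|\det(u_1,\dots,u_r)|$. Let $f(Y;z)$ be the expression under the supremum. By scale invariance it suffices to consider matrices $Y_0$ with $\max_k\rho_k=1$.

If $I/2\preceq g^{\mathsf T}g\preceq2I$, then $f(Y_0;z)\le Cf(gY_0;z)$, and $gY_0$ belongs to $\mathcal Y:=\{Y:1/2\le\max_k\rho_k\le2\}$. The measure $|\det Y|^{-r}dY$ is invariant under right multiplication. Averaging over $g$ therefore gives

$$\sup_Yf(Y;z)\le C\int_{\mathcal Y}f(Y;z)\,|\det Y|^{-r}\,dY.$$

After integrating over $z$ and passing to polar coordinates, the right-hand side is at most

$$C\int|\det(u_1,\dots,u_r)|^{\varepsilon-1}\prod_kdu_k\ \cdot\int_{1/2\le\max\rho_k\le2}(1+\log\tau)^{-r}\prod_k\frac{d\rho_k}{\rho_k}.$$

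The absolute determinant is the product of the distances of $u_k$ from the span of its predecessors. Conditionally on these, each distance is at least the absolute value of one coordinate of a uniform unit vector. So the first integral is finite. The second is finite because the region $\log\tau\le v$ has measure $O(v^{r-1})$. ∎

### 3.2. The Incomplete-Data Case

#### 3.2.1. Boundedness of the Likelihood Function

Expressing the determinant through the eigenvalues shows that, for $\Sigma\in\mathcal P^r$,

$$x^{\mathsf T}\Sigma^{-1}x\ge\frac{c\|x\|^2}{\lambda_{\min}(\Sigma)}\quad\Longrightarrow\quad\psi(x;\Sigma)\le c^{-r/2}\kappa(\Sigma)^{-1/2}.\tag{4}$$

**Proposition 1.** *Let $x_1,\dots,x_k\in\mathbb R^r$ with $k\ge r$, any $r$ of them linearly independent. Let $F(\Sigma)$ be a product of at most $n$ factors $\psi(z_t;J_t^{\mathsf T}\Sigma J_t)$, where the $J_t$ have full column rank and the $z_t$ are independent uniform unit vectors. Then*

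$$F(\Sigma)\prod_{l=1}^k\psi(x_l;\Sigma)\le Z\,\kappa(\Sigma)^{-(k-r)/2}\{1+\log\kappa(\Sigma)\}^r\qquad\text{for all }\Sigma\in\mathcal P^r,$$

*where $Z$ is a random variable whose expectation has a finite bound depending only on $x_1,\dots,x_k$ and $n$.*

*Proof.* Normalize the $x_l$ to unit length. Given $\Sigma$, form $X$ from the $r$ vectors with the smallest $q_l$. One of them has an inner product of absolute value at least $c=c(x_1,\dots,x_k)>0$ with a unit eigenvector for $\lambda_{\min}(\Sigma)$. Hence (4) applies to the other $k-r$ vectors.

By (2), the left-hand side is at most $C\kappa^{-(k-r)/2}\delta^rF$. Since $\tau\le\kappa$, it remains to apply Lemma 2 with $\varepsilon=1$ to each of the finitely many possible matrices $X$. ∎

For $k=r$ the logarithm has to be removed, and we also need to let $X$ degenerate.

**Lemma 3.** *Let $X(\eta)$ be a polynomial $r\times r$ matrix with $\det X\not\equiv0$, and let $F(\Sigma)=\prod_t\psi(z_t;\Sigma_{O_t})$ with $O_t\subseteq\{1,\dots,r\}$. For almost all $(z_t)$, the following holds for every curve $\Sigma(\eta)$ in $\mathcal P^r$. The function $\delta^rF$ is bounded. If it does not tend to zero, then $\delta$ is bounded away from zero and every $\kappa(\Sigma_{O_t})$ is bounded.*

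*Proof.* Apply Lemma 2 with $\varepsilon=1/2$ to $X(1/j)$ for large $j$. By Fatou's lemma, the suprema are almost surely bounded along a subsequence. Along any curve, $\log\tau=O(\log(1/\eta))$ by (S3). Thus the semialgebraic function $\delta^{r-1/2}F$ is $O(\log^r(1/\eta))$ along a sequence tending to zero. By (S3) it is bounded. This proves the first assertion and the assertion about $\delta$.

Now let $\delta$ be bounded away from zero. By (3), $\psi(z_t;\Sigma_{O_t})\asymp\psi(z_t;\Gamma_{O_t})$. The Cauchy–Binet formula gives

$$\operatorname{adj}\Gamma_{O_t}=\sum_{|A|=d_t-1}\Big(\prod_{k\in A}\Delta_{kk}\Big)w_Aw_A^{\mathsf T},$$

where $w_A$ is defined by $w_A^{\mathsf T}z=\det(X_{O_t,A},z)$. Each polynomial vector $w_A\not\equiv0$ has a limiting direction, and almost every $z_t$ is orthogonal to none of these directions. It follows that $z_t^{\mathsf T}\Gamma_{O_t}^{-1}z_t\ge c\operatorname{tr}\Gamma_{O_t}^{-1}$. Now (4) yields $F\le C\prod_t\kappa(\Sigma_{O_t})^{-1/2}$, which proves the last assertion. ∎

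The exceptional set constructed in this proof is jointly Borel in the data and the coefficients of $X(\eta)$. Hence Fubini's theorem applies when the coefficients vary.

Assign each observation to one maximal set containing its observed set. This gives a factorization $\mathcal L(\Sigma)=\prod_T\mathcal L_T(\Sigma_T)$ over the maximal sets $T$. For critical $T$, let $X_T$ be the matrix of the observations with $O_t=T$. The quantities of Section 3.1 then carry the subscript $T$.

**Proposition 2.** *If some maximal set is deficient, $\mathcal L$ is almost surely unbounded. Otherwise every factor $\mathcal L_T$ is almost surely bounded.*

*Proof.* Let $S$ be deficient. Almost surely there is a unit vector $v$ with support exactly $S$ that is orthogonal to all $x_t$ with $O_t=S$. Put $\Sigma=I-(1-\eta)vv^{\mathsf T}$. Each of these observations contributes the factor $\eta^{-1/2}$. No other observed set contains $S$, so all other blocks $\Sigma_t$ have positive-definite limits. Hence $\mathcal L\to\infty$.

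For rich $T$, boundedness follows from Proposition 1. For critical $T$, an unbounded $\mathcal L_T$ would tend to infinity along a curve by (S1). This contradicts Lemma 3 with constant $X=X_T$. ∎

Proposition 1 and Lemma 3 also give the following almost sure property of each non-deficient $T$.

**(P)** Suppose that $\mathcal L_T$ does not tend to zero along a curve. If $T$ is rich, then $\kappa(\Sigma_T)$ is bounded. If $T$ is critical, then $\Sigma_T\asymp\Gamma_T$, and $\kappa(\Sigma_t)$ is bounded for every $t$ assigned to $T$ with $O_t\ne T$. In both cases the diagonal entries of $\Sigma_T$ are of the same order.

The last statement holds in the critical case because $X_T$ almost surely has no zero entry.

#### 3.2.2. Rich Sets

In this section $\mathcal G$ is connected and all maximal sets are rich. For $\Sigma^*\in\mathcal P^d$, put $D_t:=(\Sigma^*_t)^{1/2}$ and

$$\mathcal V(\Sigma^*):=\big\{(D_t^{-1}H_{O_t}D_t^{-1})_{t\le n}:H=H^{\mathsf T}\in\mathbb R^{d\times d}\big\}.$$

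These linear spaces have a common dimension. Let $\mathcal V$ be one of them, or a limit of such spaces in the Grassmannian. There are isometries $J$ and unit vectors $a,a'$, depending on $t,t'$, such that every $B=(B_t)\in\mathcal V$ satisfies

$$B_t=J^{\mathsf T}B_{t'}J\ \text{ if }O_t\subseteq O_{t'},\qquad a^{\mathsf T}B_ta=a'^{\mathsf T}B_{t'}a'\ \text{ if }O_t\cap O_{t'}\ne\emptyset,\tag{5}$$

with $J=I$ if $O_t=O_{t'}$. For $\mathcal V(\Sigma^*)$, take $J=D_{t'}\iota D_t^{-1}$, where $\iota$ is the coordinate inclusion, and obtain $a,a'$ by normalizing $D_te_i,D_{t'}e_i$ for a common index $i$. The relations pass to limits by compactness.

Let $\mathcal V_0$ consist of the elements of $\mathcal V$ with $\sum_t\operatorname{tr}B_t=0$. Let $\mathcal V_1$ consist of those with positive-definite blocks and $\sum_t\operatorname{tr}B_t=1$. For $B\in\mathcal V_1$, let $\Phi(B,z)\in\mathcal V_0^*$ be the derivative of $\sum_t\log\psi(z_t;B_t)$ along $\mathcal V_0$. Finally, let $\mathcal Z$ be the set of samples of unit vectors such that, for each maximal $S$, any $|S|$ vectors with $O_t=S$ are linearly independent. This set is open and has full measure.

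**Lemma 4.** *For every $B\in\mathcal V_1$, the map $z\mapsto\Phi(B,z)$ is a submersion on $\mathcal Z$.*

*Proof.* For $H\in\mathcal V_0$,

$$2\Phi(B,z)(H)=\sum_t\left(d_t\frac{z_t^{\mathsf T}B_t^{-1}H_tB_t^{-1}z_t}{z_t^{\mathsf T}B_t^{-1}z_t}-\operatorname{tr}B_t^{-1}H_t\right).$$

Suppose that its derivative in $z$ vanishes. Then each $z_t$ is an eigenvector of $H_tB_t^{-1}$. A matrix of order $r$ with $r+1$ eigenvectors in general position is scalar. Thus $H_t=\lambda_SB_t$ whenever $O_t=S$ is maximal. By (5) and connectedness, $H=\lambda B$, and the trace conditions give $H=0$. ∎

**Proposition 3.** *If all maximal sets are rich, an ODML-estimate exists almost surely if and only if the pattern is decomposable.*

*Proof.* Let the pattern be decomposable, and take a maximizing sequence with trace one. By Proposition 1, all $\kappa(\Sigma_S)$ are bounded along it. By connectedness, a subsequence converges to a matrix whose blocks $\Sigma_S$ are positive-definite. The completion theorem provides an element of $\mathcal P^d$ with these blocks, and this is a maximizer.

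Now let the pattern be non-decomposable. We construct a subspace $K\subset\mathbb R^d$, a vector $v\in K$, and an index $k$, relabeling the variables as needed.

- If $1,\dots,k$ is a chordless cycle with $k\ge4$, let $K$ be spanned by $e_1-e_2,\dots,e_{k-2}-e_{k-1}$, and put $v=e_1-e_{k-1}$.
- Otherwise there is a minimal clique $\{1,\dots,k\}$ contained in no observed set, and $k\ge3$. Let $K$ be spanned by $v=e_1+\dots+e_{k-1}$.

In both cases $K$ contains no coordinate vector and is spanned by vectors supported in observed sets. No nonzero element of $K$ is supported in an observed set containing $k$. Moreover, $v$ is supported on neighbors of $k$, and $v_1=1$.

Let $P$ be the orthogonal projector onto $K^\perp$, and put $\Sigma^*=P+j^{-1}(I-P)$. Restrict $j\to\infty$ to a subsequence along which $\mathcal V(\Sigma^*)$ converges to a space $\mathcal V$. All $D_t$ converge, and the limit is invertible if $k\in O_t$.

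Suppose that a maximizer exists almost surely. Then, for almost all $z$ and all $j$, the sample $x_t=D_tz_t$ has a maximizer $\Sigma$. Put $B_t=D_t^{-1}\Sigma_tD_t^{-1}$, with $\Sigma$ scaled so that $\sum_t\operatorname{tr}B_t=1$. Then

$$\prod_t\psi(z_t;B_t)=\mathcal L(\Sigma)/\mathcal L(\Sigma^*)\ge1.$$

Apply Proposition 1 to each maximal set, conditionally on the $z_t$ whose observed sets are maximal. The bounds on $\mathbb EZ$ do not depend on $j$. By Fatou's lemma, the sum of the variables $Z$ is almost surely bounded along a subsequence. Along it, $\kappa(B_t)$ is bounded for all maximal $O_t$. By (5) and connectedness, a further subsequence converges to some $B^0\in\mathcal V_1$. Stationarity passes to the limit, so $\Phi(B^0,z)=0$.

Positive definiteness imposes one more equation on $B^0$. If $w\in K$ is supported in an observed set, then $w^{\mathsf T}\Sigma w\le w^{\mathsf T}\Sigma^*w\to0$. The triangle inequality gives $v^{\mathsf T}\Sigma v\to0$. Since $\Sigma_{kk}$ is bounded, the Cauchy–Schwarz inequality gives $(\Sigma v)_k\to0$. For each $i$ with $v_i\neq0$ choose $t(i)$ with $i,k\in O_{t(i)}$. Then

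$$(\Sigma v)_k=\sum_iv_i\,e_k^{\mathsf T}D_{t(i)}B_{t(i)}D_{t(i)}e_i.$$

As a linear functional of $B$, the right-hand side converges to a functional $\phi$, and $\phi(B^0)=0$.

The element of $\mathcal V(\Sigma^*)$ generated by $H=e_1e_k^{\mathsf T}+e_ke_1^{\mathsf T}$ converges, because only its blocks with $k\in O_t$ can be nonzero. At its limit $\phi=v_1=1$, whereas $\phi(I,\dots,I)=(Pv)_k=0$. Hence $\mathcal V_1\cap\ker\phi$ has dimension $\dim\mathcal V_0-1$. By Lemma 4, the zeros of $\Phi$ in $(\mathcal V_1\cap\ker\phi)\times\mathcal Z$ form a manifold of dimension $\dim\mathcal Z-1$. Its projection to $\mathcal Z$ is null, yet we have shown that it contains almost every $z$. This is a contradiction. ∎

#### 3.2.3. Critical Sets

**Proposition 4.** *If no maximal set is deficient and some critical set is linked, then with positive probability no ODML-estimate exists.*

*Proof.* Assume that $\mathcal G$ is connected and that $S=\{1,\dots,s\}$ is critical, with $1$ and $2$ joined through the other observations. Write $X=X_S$, let $\xi$ denote the rest of the sample, and put

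$$W(X,\xi):=\sup_\Sigma\mathcal L(\Sigma)/c(X).$$

By (2), the function being maximized is $\delta_S^sF\prod_{T\ne S}\mathcal L_T$, where $F$ collects the remaining observations assigned to $S$.

Suppose that a maximizer exists almost surely. By (S2) there is a nonzero polynomial $p(X,\xi)$ outside whose zero set $X$ is invertible, the supremum is attained, and $W$ is $C^1$. We let two columns of $X$ coalesce by setting

$$X(\eta)=X_0+\eta X_1,\qquad X_0=(a,b_2,\dots,b_{s-1},a).$$

Here the vectors $b_k$ have first coordinate zero, and they are absent if $s=2$. Steps 1 to 3 refer to almost all $(a,b,X_1,\xi)$. In particular, any $s-1$ rows of $X_0$ are linearly independent, its rows $2,\dots,s$ have no zero entry, and $p(X(\eta),\xi)\ne0$ for small $\eta$. Choose a curve $\Sigma(\eta)$ of maximizers with trace one, and let $\Sigma^0$ be its limit.

*Step 1: the limit.* Consider the competitor $X(\eta)X(\eta)^{\mathsf T}\oplus I$. It has $\delta_S=1$, and its blocks for $O_t\ne S$ have positive-definite limits. Thus $W$ is bounded away from zero.

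By Lemma 3 and Proposition 2, the factors $\delta_S^sF$ and $\mathcal L_T$, $T\ne S$, are bounded along $\Sigma(\eta)$. So each is bounded away from zero, and $W$ has a finite positive limit. Lemma 3 and (P) now show that $\delta_S$ is bounded away from zero and that the diagonal entries within each $O_t\ne S$ are of the same order. Following the path from $1$ to $2$, we obtain

$$\Sigma_S\asymp\Gamma_S,\qquad\Sigma_{11}\asymp\Sigma_{22}.\tag{6}$$

The first relation also gives $\Sigma_{22}\asymp\dots\asymp\Sigma_{ss}\asymp\operatorname{tr}\Delta_S$. By connectedness, $\Sigma^0$ has a positive diagonal.

It follows that $G_t$ is bounded unless $O_t$ is a critical set. For critical $T$, the matrix $\Delta_T$ is bounded and $\Sigma_T\asymp\Gamma_T$. Hence the range of $\Sigma^0_T$ is spanned by the columns of $X_T$ indexed by some nonempty set $A_T$. For $T=S$ these are columns of $X_0$.

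*Step 2: the matrices $G_T$ are bounded.* Suppose that $\gamma:=\max_T\|G_T\|\to\infty$, where $T$ runs over the critical sets. Put $G^\infty_T:=\lim G_T/\gamma$. By (1),

$$\sum_T[G^\infty_T]=0.\tag{7}$$

The identity in Lemma 1(a) gives $\Sigma^0_TG^\infty_T\Sigma^0_T=0$ for every $T$. Dividing the inequality in Lemma 1(a) by $\gamma^2$ gives $G^\infty_T\Sigma^0_T=0$ for $T\ne S$, because then $X_T$ is fixed and invertible.

Fix $X_0$ and the index sets $A_T$. Consider the set of all $(X_T)_{T\ne S}$ for which some positive-semidefinite $d\times d$ matrix $\Sigma'$ has, for every critical $T$, a block $\Sigma'_T$ whose range is spanned by the columns indexed by $A_T$. This set is semialgebraic and contains our sample. There are only finitely many choices of the $A_T$, so by (S2) we may assume that our sample is an interior point.

Take $T\ne S$ and $k\in A_T$. Add a small vector $w$ to the $k$th column of $X_T$, leave all other data unchanged, and choose a corresponding $\Sigma'$. Then $\Sigma'_T=YBY^{\mathsf T}$, where $Y$ consists of the perturbed columns indexed by $A_T$ and $B$ is positive-definite.

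Multiply (7) by $\Sigma'$ and take the trace. The terms of all other critical sets vanish, since their ranges are unchanged. The term of $T$ equals $B_{kk}\,w^{\mathsf T}G^\infty_Tw$, since $G^\infty_T$ annihilates the unperturbed columns indexed by $A_T$. As $w$ is an arbitrary small vector, $G^\infty_T=0$. Then (7) gives $G^\infty_S=0$ as well, which contradicts the definition of $\gamma$.

*Step 3: the limit of $W$ is locally constant.* By Step 2 and Lemma 1(c), $N=N_S$ is bounded. The first and last columns of $X(\eta)$ satisfy $x_s=x_1+\eta y$ with $y=X_1(e_s-e_1)$. Lemma 1(b) gives $x_1^{\mathsf T}Nx_1=x_s^{\mathsf T}Nx_s=0$. Therefore both $y^{\mathsf T}Nx_1$ and $y^{\mathsf T}Nx_s$ are $O(\eta)$.

Fix $(b,\xi)$ and put $f_\eta(a,X_1):=\log W(X(\eta),\xi)$. Since $W$ is differentiable and the supremum is attained, its derivative can be computed with the maximizer held fixed. By Lemma 1(b), with $\Delta=\Delta_S$,

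$$\nabla_af_\eta=sN(\Delta_{11}x_1+\Delta_{ss}x_s),\qquad\nabla_{X_1}f_\eta=\eta\,sNX\Delta.$$

Thus $f_\eta\to f_0$ and $\nabla f_\eta\to g=(g_a,0)$ almost everywhere, where $y^{\mathsf T}g_a=0$.

Choose a semialgebraic $\eta_0(a,X_1)>0$ such that $p\ne0$ and $\|\nabla f_\eta-g\|\le1$ for $\eta<\eta_0$. Near almost every point, $\eta_0$ and $g$ are continuous. There, dominated convergence along line segments gives $\nabla f_0=g$. So $f_0$, and with it $g_a$, is locally independent of $X_1$. Then $g_a$ is orthogonal to an open set of vectors $y$ and must vanish.

By (S2), the semialgebraic function $e^{f_0}$ takes only finitely many values outside the zero set of a nonzero polynomial in $(a,X_1)$. In particular, $e^{f_0}\ge2c$ there for some $c>0$.

*Step 4: the contradiction.* Replace the first coordinate of $a$ by $\theta\downarrow0$. For almost all values of the other parameters, Step 3 and (S1) provide a semialgebraic $\eta_1(\theta)>0$ such that $p\neq0$ and $W\ge c$ for small $\theta$ and $\eta<\eta_1(\theta)$. By (S3), this holds along $\eta=\theta^l$ for some positive integer $l$.

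Then $X$ is a polynomial in $\theta$. There are countably many $l$, so by Fubini's theorem we may assume that Lemma 3 applies to this polynomial. The derivation of (6) used only Lemma 3, Proposition 2, (P), and the lower bound on $W$. Hence (6) holds along a curve of maximizers indexed by $\theta$.

However, the first row of $X$ is now $O(\theta)$, while the entries of its second row stay away from zero. Thus $(\Gamma_S)_{11}/(\Gamma_S)_{22}=O(\theta^2)$, which contradicts (6). ∎

#### 3.2.4. Existence and Uniqueness

**Theorem 1.** *Consider the model of Section 2, with known location and an arbitrary missingness pattern containing $m$ complete observations.*

*(a) $\mathcal L$ is almost surely bounded if no maximal set is deficient, and almost surely unbounded otherwise.*

*(b) An ODML-estimate exists almost surely if and only if no maximal set is deficient, no critical set is linked, and the pattern is decomposable.*

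*(c) The ODML-estimate almost surely exists and is unique up to scale if and only if $m>d$.*

*Proof.* Part (a) is Proposition 2.

For (b), the first two conditions are necessary by Propositions 2 and 4. Assume that they hold, and let $S$ be critical. Delete the observations with $O_t=S$. Each component of the remaining graph contains at most one index of $S$. Take any positive-definite matrices on $S$ and on these components. After the components are rescaled to match the diagonal of the $S$-block, the completion theorem joins them into an element of $\mathcal P^d$. The rescaling does not change the likelihood. Since (2) attains its maximum, a maximizer exists for the full sample if and only if one exists for the reduced sample.

Every cycle of $\mathcal G$ either lies in $S$ or uses no edge within $S$. Hence the deletion does not affect decomposability. It also creates no new maximal sets and no links. After deleting all critical sets in this way, we obtain (b) from Proposition 3.

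For (c), let $m>d$. The only maximal set is $\{1,\dots,d\}$ and it is rich, so a maximizer exists almost surely. For uniqueness we differentiate with respect to the data, an idea developed in general form by Cox (2020). By (S2), $\log\sup\mathcal L$ is differentiable at almost every sample. There its gradient equals the gradient of $\log\mathcal L(\Sigma)$ in the data, for every maximizer $\Sigma$. Consequently, two maximizers $\Sigma,\Sigma'$ satisfy $\Sigma^{-1}x_t\propto\Sigma'^{-1}x_t$ for all complete observations. So $\Sigma'\Sigma^{-1}$ has $d+1$ eigenvectors in general position and is scalar.

Conversely, assume almost sure existence and uniqueness. Then $\mathcal G$ is complete, since an off-diagonal entry that appears in no $\Sigma_t$ could be perturbed freely. By (b), the set $\{1,\dots,d\}$ is observed and $m\ge d$. If $m=d$, any further observation would link this set, so $n=d$. But then the maximizer of (2) is not unique. ∎

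For example, if $m=d$, a single incomplete observation destroys almost sure existence, even under a monotone pattern. If $d=3$ and all three pairs of variables are observed but no observation is complete, existence fails with positive probability however often the pairs are observed.

Theorem 1 concerns maximizers. Where none exists, it does not exclude other solutions of (1).

### 3.3. Estimating the Location Vector

Centering by an estimate $\hat\mu$ may move the sample into the exceptional set of Theorem 1. The next result avoids this difficulty by treating all centers at once.

**Theorem 2.** *Let the observed data have a joint Lebesgue density, and let the pattern be arbitrary with $m>2d$. Almost surely, for every $\mu\in\mathbb R^d$ with $\mu_{O_t}\ne x_t$ for all $t$, the centered sample $(x_t-\mu_{O_t})$ has an ODML-estimate. This fails for $m=n=2d$.*

*Proof.* Put $q_t=(x_t-\mu_{O_t})^{\mathsf T}\Sigma_t^{-1}(x_t-\mu_{O_t})$. As in Kent and Tyler (1991), consider

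$$\tilde x_t=\begin{bmatrix}x_t\\1\end{bmatrix},\qquad\tilde\Sigma=\begin{bmatrix}\Sigma+\mu\mu^{\mathsf T}&\mu\\\mu^{\mathsf T}&1\end{bmatrix}.$$

Every element of $\mathcal P^{d+1}$ is a multiple of exactly one such $\tilde\Sigma$. The block of $\tilde\Sigma$ indexed by $O_t\cup\{d+1\}$ has determinant $\det\Sigma_t$, and the quadratic form of its inverse at $\tilde x_t$ is $1+q_t$. With $\nu=1/(4n)$, let

$$F:=\prod_{t:\,d_t<d}(\det\Sigma_t)^{-1/2}(1+q_t)^{-(d_t+\nu)/2}.$$

Up to a constant, this is a product of multivariate $t$-densities. Its scale-invariant extension to $\mathcal P^{d+1}$ thus satisfies the assumptions of Lemma 2, with $\pi$ a multiple of Lebesgue measure.

Take $\varepsilon=1/(4d+4)$. Almost surely, for every set $A$ of $d+1$ complete observations and all $(\mu,\Sigma)$,

$$\delta^{d+\varepsilon}F\le Z(1+\log\tau)^{d+1},\qquad\delta=c_A(\det\Sigma)^{-1/2}\prod_{t\in A}(1+q_t)^{-1/2}.\tag{8}$$

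Here $Z<\infty$, $c_A>0$, and $\delta,\tau$ are formed from $(\tilde x_t)_{t\in A}$ and $\tilde\Sigma$.

Fix an admissible $\mu$, normalize $\lambda_{\max}(\Sigma)=1$, and write $\kappa=\kappa(\Sigma)$. Then $c\le q_t\le C\kappa$ for all $t$. Hence $\tau\le C\kappa$ and $\delta\ge c\kappa^{-(d+1)/2}$, and the incomplete observations contribute at most $C\kappa^{1/8}F$ to $\mathcal L$.

Let $A$ index the $d+1$ complete observations with the smallest $q_t$. They contribute at most

$$C\delta^d(\det\Sigma)^{-1/2}\le C\delta^d\kappa^{(d-1)/2}.$$

They are affinely independent, so one of them has $q_t\ge c\kappa$. By (4), each of the other $m-d-1$ complete observations contributes at most $C\kappa^{-1/2}$. Together with (8) and $\delta^{-\varepsilon}\le C\kappa^{1/8}$, this gives

$$\mathcal L\le C\kappa^{1/4-(m-2d)/2}(1+\log\kappa)^{d+1}.$$

The bound tends to zero as $\kappa\to\infty$, so the maximum is attained.

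Now let $m=n=2d$, and take $\mu$ on the line through $x_1$ and $x_2$. At a solution of (1), the multivariate signs $u_t=\Sigma^{-1/2}(x_t-\mu)/\sqrt{q_t}$ satisfy $\sum_tu_tu_t^{\mathsf T}=2I$ and $u_1=\pm u_2$. Thus $u_3,\dots,u_{2d}$ are orthogonal to $u_1$, and $\mu,x_3,\dots,x_{2d}$ lie in an affine hyperplane. Almost surely this is true for at most one $\mu$ on the line. ∎

## 4. Numerical Implementation

For known location, the algorithm of Frahm and Jaekel (2009, Section 4) repeats the step

$$\Sigma\longmapsto\Sigma^+:=\Sigma+\frac1n\,\Sigma\Big(\sum_{t=1}^n[G_t]\Big)\Sigma.\tag{9}$$

Their Proposition 2 shows that the iterates remain positive-definite if $m>d$. To prove convergence, we combine the results above with the usual minorization of Tyler's likelihood (see Sun et al., 2014) and the EM inequality of Dempster et al. (1977).

**Theorem 3.** *In the model of Section 2, let $m>d$. Almost surely, (1) has only finitely many solutions with determinant one, and for every initial value in $\mathcal P^d$ the iterates of (9), normalized to determinant one, converge to one of them.*

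*Proof.* Apply Lemma 4 with $\mathcal V=\mathcal V(I)$. By the parametric transversality theorem, zero is a regular value of $B\mapsto\Phi(B,z)$ for almost all $z$. The normalized solutions are then isolated, and by (S2) there are finitely many.

Fix $\Sigma$ and put $y_t=\sqrt{d_t/q_t}\,x_t$. Up to a constant, twice the Gaussian log-likelihood of these vectors is

$$\ell(\Sigma'):=-\sum_t\big(\log\det\Sigma'_t+y_t^{\mathsf T}\Sigma_t'^{-1}y_t\big).$$

The inequality $\log u\le u-1$ gives $2\log\{\mathcal L(\Sigma')/\mathcal L(\Sigma)\}\ge\ell(\Sigma')-\ell(\Sigma)$.

For $Y\sim\mathcal N(0,\Sigma)$ we have $\mathbb E(YY^{\mathsf T}\mid Y_{O_t}=y_t)=\Sigma+\Sigma[G_t]\Sigma$. The EM inequality therefore reads $\ell(\Sigma')-\ell(\Sigma)\ge Q(\Sigma')-Q(\Sigma)$, where $Q(\Sigma')=-n\{\log\det\Sigma'+\operatorname{tr}(\Sigma'^{-1}\Sigma^+)\}$. Hence

$$2\log\frac{\mathcal L(\Sigma^+)}{\mathcal L(\Sigma)}\ge n\big\{\operatorname{tr}(\Sigma^{-1}\Sigma^+)-\log\det(\Sigma^{-1}\Sigma^+)-d\big\}\ge0.$$

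By Proposition 1, the normalized iterates stay in a compact subset of $\mathcal P^d$ and their likelihood values converge. So the eigenvalues of $\Sigma^{-1}\Sigma^+$ tend to one. The map (9) is continuous and homogeneous of degree one. Thus every limit point solves (1), and the distance between successive normalized iterates tends to zero. The set of limit points is therefore connected and finite, so it is a single point. ∎

## 5. Conclusion

For known location and MCAR data, we have characterized the missingness patterns under which the generalized Tyler estimator exists almost surely. The condition $m>d$ turned out to be necessary and sufficient for almost sure existence together with uniqueness, whatever the number and arrangement of the incomplete observations. It also guarantees almost sure convergence of the normalized fixed-point iteration. For data with a joint density and $m>2d$, a maximizer almost surely exists after centering by any location estimate that produces no zero observation.

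We do not claim that the limit of the iteration is always the global maximizer. Nor do we address the solvability of the joint equations for location and shape.
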